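# Sparse High-Order Interactions Can Be Recovered with the Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many evaluations of a black-box set function are needed to recover all of its interactions, that is, its Möbius transform. The function has $n$ variables and at most $s$ nonzero interactions, each involving at most $d$ variables, and no sum of interactions cancels. The best known algorithm uses $O(sd\log(n/d))$ queries, while counting gives the lower bound $\Omega(sd\log(n/d)/\log s)$. We give a zero-error randomized algorithm that runs in expected polynomial time and makes

$$O\Big(sd+\frac{sd\log(n/d)}{\log s}\Big)$$

queries in expectation on every such function. This matches the counting bound whenever $s$ is at most polynomial in $n/d$. In that range it also settles the query complexity of reconstructing positively weighted hypergraphs of unbounded rank from additive queries. We further prove that the term $sd$ cannot be removed in general, even for unweighted hypergraphs.

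## 1 Introduction

The outputs of a model on the $2^n$ masked versions of an input can be written uniquely as sums of AND interactions among the input variables. These interactions are the Harsanyi dividends, or Möbius coefficients, of the model (Harsanyi, 1963). In trained networks, few of them are observed to be significant (Li & Zhang, 2023). It is therefore natural to ask how many model evaluations are needed to find $s$ interactions of order at most $d$. The same question arises in learning a coverage function from value queries, and in reconstructing a hidden hypergraph from the total weights of its induced subhypergraphs.

**A logarithmic gap.** Erginbas et al. (2026) gave an adaptive algorithm with $O(sd\log(n/d))$ queries and showed that it is near-optimal. This is about one query for each bit needed to name the interactions. However, an answer can carry about $\log s$ bits even when all coefficients equal one, so counting yields only $\Omega(sd\log(n/d)/\log s)$.

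The factor $\log s$ is known to be recoverable when $d$ is constant. Bshouty & Mazzawi (2010) proved this nonconstructively, with a constant depending on $d$, and Choi (2013) gave a polynomial-time algorithm for $d\le2$. To our knowledge, it was open which bound is correct when $d$ grows.

**The counting bound is attainable.** Let $\mathcal F(n,s,d)$ be the class of set functions on $n$ variables that have at most $s$ interactions, each of order at most $d$, such that no nonempty family of interactions has coefficients summing to zero. All positively weighted hypergraphs with at most $s$ edges and rank at most $d$ belong to this class. Logarithms are to base 2.

**Theorem 1.1.** *There is a randomized algorithm that, given $1\le d\le n$, $s\ge2$ and query access to any $f\in\mathcal F(n,s,d)$, outputs all interactions of $f$ and their coefficients with probability one. Its expected number of queries is*

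$$O\Big(sd+\frac{sd\log(n/d)}{\log s}\Big), \tag{1}$$

*with an absolute implied constant. Its expected number of arithmetic operations is polynomial in $n$ and $s$.*

Let $Q(n,s,d)$ be the least $q$ such that a randomized algorithm making at most $q$ queries recovers each $f\in\mathcal F(n,s,d)$ with probability at least $2/3$.

**Corollary 1.2.** *Fix $c\ge 1$. If $2\le s\le\min\{(n/d)^c,\binom nd\}$, then*

$$Q(n,s,d)=\Theta_c\Big(\frac{sd\log(n/d)}{\log s}\Big).$$

For example, if $s=n^{\Theta(1)}$ and $d\le n^{0.99}$, then $O(sd)$ queries suffice, where the previous bound was $O(sd\log n)$.

The proof has three steps.

First, we show that $m$ weighted yes/no questions can be answered with $O(m/\log m)$ queries when their answers add up. A question whose answer turns out to be "partly" costs only $O(1)$ more.

Second, we use this tool to find the variables that occur in some interaction. We also use it to find, for many variables at once, the variables with which they interact.

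Third, we deal with overlapping interactions by a single random mask. A variable with few partners has a good chance of being isolated by the mask, and its interactions are then cheap to learn. A variable with many partners has a good chance of having its interactions separated by the mask. One potential function accounts for both events.

**What the result does not cover.** The algorithm is adaptive and randomized, and it needs exact answers. When $s$ is superpolynomial in $n/d$, the term $sd$ dominates (1). Section 3 shows that this term is necessary for infinitely many such parameters, but we do not determine $Q$ throughout that range.

Appendices A and B discuss earlier work and the techniques that we borrow. All deferred proofs are in Appendix C.

## 2 Sparse interactions can be recovered at the counting rate

### 2.1 Preliminaries: interactions and value queries

Every function $f:2^{[n]}\to\mathbb R$ has a unique expansion

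$$f(X)=\sum_{S\subseteq X}a_S,\qquad a_S=\sum_{T\subseteq S}(-1)^{|S|-|T|}f(T).$$

A query returns $f(X)$ for a set $X$ chosen by the learner. One query reveals $a_\emptyset$, so we subtract it and assume $f(\emptyset)=0$. A set $S$ with $a_S\ne0$ is an *interaction*, or *term*, and its *order* is $|S|$. A variable is *relevant* if it belongs to a term.

**Cancellation-free functions.** For a family $\mathcal A$ of terms, its *weight* is $a(\mathcal A)=\sum_{S\in\mathcal A}a_S$. We assume throughout that

$$a(\mathcal A)\neq0\quad\text{for every nonempty family }\mathcal A\text{ of terms}. \tag{2}$$

This holds for positive coefficients, and almost surely for coefficients with a joint density. It is preserved when terms are removed. Section 3 explains why some such assumption is unavoidable.

**Basic tests.** Let $\operatorname{hit}(X)$ be the family of terms that meet $X$. Then

$$
\begin{aligned}
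a(\operatorname{hit}(X))&=f([n])-f([n]\setminus X),\\
a(\operatorname{hit}(X)\cap\operatorname{hit}(Y))&=a(\operatorname{hit}(X))+a(\operatorname{hit}(Y))-a(\operatorname{hit}(X\cup Y)).
\end{aligned}\tag{3}
$$

Thus $O(1)$ queries give the weight of either family and, by (2), decide whether it is empty.

The following lemma is known (Chakrabarty & Huang, 2012; Wendler et al., 2021). We will apply it only to sets of $O(d)$ variables.

**Lemma 2.1** (Proof in Appendix C.1). *Suppose that a function satisfying (2) has an unknown number $M\ge1$ of terms, all contained in a known set $U$. Its terms and coefficients can be found deterministically in polynomial time with at most $2M|U|$ queries.*

### 2.2 Many yes/no questions can share one query

A *weighing problem* consists of pairwise disjoint nonempty families of terms $\mathcal B_1,\dots,\mathcal B_m$ and subfamilies $\mathcal A_i\subseteq\mathcal B_i$. The learner knows the numbers $w_i=a(\mathcal B_i)$ and must find the numbers $y_i=a(\mathcal A_i)$. A *weighing* returns $\sum_{i\in J}y_i$ for a chosen set $J\subseteq[m]$.

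We call each index a *coin*. Coin $i$ is *fractional* if $\mathcal A_i$ is neither empty nor all of $\mathcal B_i$. By (2), this is equivalent to $y_i\notin\{0,w_i\}$.

**Lemma 2.2** (Proof in Appendix C.2). *A weighing problem with $m$ coins, an unknown number $k$ of which are fractional, can be solved deterministically in polynomial time with*

$$O\Big(\frac m{\log(2m)}+k\Big)$$

*weighings.*

Our applications have $O(1)$ fractional coins for each variable discovered, so it matters that each such coin costs only a constant. To add up costs over problems of different sizes, we use

$$\frac m{\log(2m)}\le\mu+\frac m{\log(2\mu)}\qquad(m,\mu\ge1), \tag{4}$$

which follows by considering $m\le\mu$ and $m>\mu$ separately.

### 2.3 Relevant variables and small neighborhoods can be found in parallel

The first application removes all irrelevant variables.

**Theorem 2.3** (Proof in Appendix C.3). *The relevant variables of $f\in\mathcal F(n,s,d)$ can be found without error, in polynomial time, with an expected number of queries bounded by (1).*

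At most $sd$ variables remain. The main task is to decide which of them belong together. A binary search for each variable of each term could cost $\Theta(sd\log s)$ queries, whereas we can afford only $O(sd)$.

For a relevant variable $v$, its *neighborhood* $\Gamma(v)$ is the union of the terms that contain $v$. We call $v$ *light* if $|\Gamma(v)|\le2d$, and *heavy* otherwise. A set of variables is *independent* if no term contains two of them.

**Lemma 2.4** (Proof in Appendix C.4). *Suppose that a function satisfies (2), that its set $W$ of relevant variables is known, and that $|W|\ge16d$. Given an independent set $P\subseteq W$, one can identify the light variables in $P$ and find their neighborhoods, deterministically and in polynomial time, with $O(d|P|+|W|)$ queries.*

The neighborhoods in Lemma 2.4 may overlap arbitrarily. Once the neighborhood of a light variable is known, Lemma 2.1 recovers the terms containing that variable with $O(d)$ queries each.

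### 2.4 One random mask makes progress on every variable

The algorithm keeps a global list of the terms found so far, with their coefficients. By subtracting them from each answer, it can query the function formed by the terms that have not been found. The following procedure finds every remaining term contained in $U$.

> **Recover$(U)$**
>
> 1. Let $g$ be the function formed by the terms that lie inside $U$ and have not yet been found. Test each variable of $U$ using (3) to obtain the set $W$ of relevant variables of $g$.
> 2. If $W=\emptyset$, return. If $|W|\le16d$, find all terms of $g$ by Lemma 2.1 and return.
> 3. Form a mask $H\subseteq W$ by including each variable independently with probability $1/(2d)$.
> 4. Use (3) to compute $P=\{v\in H:\operatorname{hit}(\{v\})\cap\operatorname{hit}(H\setminus\{v\})=\emptyset\}$.
> 5. Apply Lemma 2.4 to $P$. For each light $v\in P$, find all terms containing $v$ by applying Lemma 2.1 to $X\mapsto g(X)-g(X\setminus\{v\})$ on $\Gamma(v)$. Add them to the list.
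> 6. Call Recover$(W\setminus H)$, and then call Recover$(W)$.

In Steps 4 and 5, all notions refer to the function $g$ of Step 1. An evaluation of $g$ at $X$ costs one query to $f$, at $X\cap U$. The set $P$ is independent by construction.

Let $\mathcal E$ be the family of terms of $g$. The mask divides it into three parts:

- $\mathcal E_0$, the terms that miss $H$;
- $\mathcal E_*$, the terms found in Step 5, all of which meet $H$;
- $\mathcal E_1$, the other terms that meet $H$.

The first recursive call receives exactly $\mathcal E_0$. When it returns, the second receives exactly $\mathcal E_1$.

For a family $\mathcal A$, let $V(\mathcal A)$ be the union of its terms, and define

$$\Phi(\mathcal A)=2d|\mathcal A|-|V(\mathcal A)|.$$

Every term has at most $d$ variables, so

$$d|\mathcal A|\le\Phi(\mathcal A)\le2d|\mathcal A|. \tag{5}$$

**Theorem 2.5** (Proof in Appendix C.5). *The drop $\Delta=\Phi(\mathcal E)-\Phi(\mathcal E_0)-\Phi(\mathcal E_1)$ satisfies $\Delta\ge d|\mathcal E_*|$ for every mask, and*

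$$\mathbb E_H[\Delta]\ge|W|/6.$$

The potential falls when a term is found, and also when a variable is passed to both recursive calls. Light variables cause the first event, and heavy variables cause the second. The algorithm does not need to know which kind is more common.

**Theorem 2.6** (Proof in Appendix C.6). *If at most $s$ terms lie inside $U$, then Recover$(U)$ terminates with probability one and finds all of them. It uses $O(|U|+sd)$ queries and polynomial time in expectation.*

**Proof of Theorem 1.1.** Find the set $U$ of relevant variables by Theorem 2.3, and run Recover$(U)$. Since $|U|\le sd$, the second stage makes $O(sd)$ queries in expectation. ∎

## 3 Both terms of the bound are necessary

The first lower bound is the standard counting argument. We include it to fix its range of validity.

**Theorem 3.1** (Proof in Appendix C.7). *If $2\le s\le\binom nd$, then*

$$Q(n,s,d)\ge\frac{sd\log(n/d)}{5\log s}.$$

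*The bound holds for positive integer coefficients. If $s\le(n/d)^{d/2}$, it holds even when all coefficients equal one.*

**Proof of Corollary 1.2.** Stop the algorithm of Theorem 1.1 after three times the bound on its expected number of queries. By Markov's inequality, (1) is an upper bound on $Q$. If $s\le(n/d)^c$, the first term of (1) is at most $c$ times the second. Theorem 3.1 gives the matching lower bound. ∎

One might expect the counting bound to be tight for all parameters. The next theorem shows that it is not.

**Theorem 3.2** (Proof in Appendix C.8). *Let $k\ge1$, $n\ge d\ge3k$ and $s=2\binom dk$. Then*

$$Q(n,s,d)\ge\frac13\binom d{k+1}\ge\frac{sd}{9(k+1)},$$

*even when all coefficients equal one.*

For fixed $k$ and $n=2d$, the complexity is therefore $\Theta(sd)$, while the counting bound is only $\Theta(sd/\log s)$. For fixed $k$ and these values of $s$, Theorems 3.1 and 3.2 together show that (1) is tight for every $n\ge2d$.

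**The role of assumption (2).** The proof of Theorem 3.2 uses functions that have $2^j$ signed terms and are nonzero on just one subset of $[d]$. Taking $j=\lfloor\log s\rfloor<d$, the same argument shows that $\frac13\binom d{\lfloor\log s\rfloor}$ queries are needed if arbitrary cancellation is allowed. This is not polynomial in $s$ and $d$. The obstruction is classical in sparse interpolation (Roth & Benedek, 1991).

## 4 Conclusion and discussion

We have shown that the factor $\log s$ saved in coin weighing can also be saved for interactions of unbounded order, in polynomial time and for every arrangement of the interactions. This determines the randomized query complexity of the cancellation-free sparse Möbius transform whenever $s$ is at most polynomial in $n/d$.

Two questions remain. The first is whether a deterministic algorithm can attain (1). The second is the value of $Q$ when $s$ is superpolynomial in $n/d$, outside the cases of Theorem 3.2.

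## Appendix A. Discussion on literature in sparse Möbius transforms

Chakrabarty & Huang (2012) reconstructed coverage functions with $O(sn)$ queries by introducing one variable at a time. Wendler et al. (2021) obtained the same order for generic signed coefficients. Lemma 2.1 is this method.

Kang et al. (2024) brought group testing to the problem and obtained $O(sd\log n)$ queries for randomly located low-order interactions. The closest work is that of Erginbas et al. (2026), whose algorithm uses adaptive group testing to reach $O(sd\log(n/d))$ queries. Splitting the terms by a mask and subtracting terms already found are ideas from this line of work. Theorem 1.1 improves the last bound by a factor of order $\min\{\log s,\log(n/d)\}$ for $n\ge2d$.

## Appendix B. Discussion on literature in coin weighing and hypergraph reconstruction

Lindström (1965) and Cantor & Mills (1966) showed how to identify $m$ bits with $O(m/\log m)$ subset sums. The triangular weighing design in Step 2 of Appendix C.2 is this classical construction, in the Fourier form of Bshouty (2009). Bshouty & Mazzawi (2012) adapted it to positive real weights by guessing and checking, at the price of an additional $\log\log$ term. Lemma 2.2 builds on that approach, and avoids the extra term by treating failed blocks together.

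For graphs, optimal query bounds were developed by Choi & Kim (2008), Mazzawi (2010) and Choi (2013). Repeated halving of vertex sets and separate treatment of high-degree vertices, which we use in Appendices C.3 and C.4, are familiar from that literature. Bshouty & Mazzawi (2010) proved that $O_d(s\log n/\log s)$ nonadaptive queries suffice for constant rank. Their result and Choi's allow arbitrary real weights, so ours does not subsume them.

Chakrabarty & Liao (2024) learned a partition with $O(n)$ rank queries, which corresponds to disjoint terms with unit coefficients. The rule that selects $P$ in Recover is a version of the marking step of Luby (1986).

## Appendix C. Proofs of the theorems

### C.1 Proof of Lemma 2.1

Let $g$ be the function. Write $U=\{u_1,\dots,u_{|U|}\}$ and $U_j=\{u_1,\dots,u_j\}$. Let $\mathcal T_j$ be the set of traces $S\cap U_j$ of the terms. Then $|\mathcal T_j|\le M$ and $\mathcal T_0=\{\emptyset\}$. For $X\subseteq U_j$,

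$$g\big(X\cup(U\setminus U_j)\big)=\sum_{T\subseteq X}c_T,\qquad c_T=a(\{S:S\cap U_j=T\}).$$

By (2), $c_T\ne0$ exactly when $T\in\mathcal T_j$.

Given $\mathcal T_{j-1}$, every member of $\mathcal T_j$ is among the at most $2M$ candidates $T$ and $T\cup\{u_j\}$ with $T\in\mathcal T_{j-1}$. Query the displayed expression with $X$ equal to each candidate. When the candidates are ordered by size, the resulting linear system is triangular with unit diagonal. Solving it gives all $c_T$, and hence $\mathcal T_j$. At $j=|U|$, these are the terms and coefficients of $g$. ∎

### C.2 Proof of Lemma 2.2

If $m<256$, weigh the coins singly. Otherwise, put $b=\lfloor(\log m)/8\rfloor$, so that $16^b\le\sqrt m$. Divide the coins into $\lceil m/b\rceil$ blocks of at most $b$ coins. A real vector $x$ indexed by a block is *$t$-regular* if $x_i\in\{0,w_i\}$ for all but at most $t$ indices.

**Step 1. A few integer linear forms determine a regular vector.**

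Fix a block. For each assignment $\sigma$ of symbols from $\{-1,0,1,*\}$ to its coins, let $E_\sigma$ be the span of the unit vectors $e_i$ with $\sigma_i=*$ and the vector $\sum_{i:\sigma_i\ne*}\sigma_iw_ie_i$. There are at most $4^b$ such spaces.

We construct vectors $\lambda^1,\lambda^2,\dots$ with entries in $\{0,1,\dots,4^b\}$. Suppose that $\lambda^1,\dots,\lambda^{q-1}$ have been chosen. In each $E_\sigma$, select a nonzero vector $x_\sigma$ orthogonal to all of them, if one exists. Choose the entries of $\lambda^q$ in order so that $\langle\lambda^q,x_\sigma\rangle\ne0$ for every selected vector. This is possible because, when entry $i$ is chosen, each $x_\sigma$ whose last nonzero coordinate is $i$ excludes at most one of the $4^b+1$ values.

Each new form lowers the dimension of every nonzero common kernel by one. Hence the first $q$ forms are jointly injective on each $E_\sigma$ of dimension at most $q$.

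The difference of two $t$-regular vectors lies in some $E_\sigma$ of dimension at most $2t+1$. Therefore at most one $t$-regular vector has prescribed values under $\lambda^1,\dots,\lambda^{2t+1}$. To find it, try all ways of declaring each entry to be $0$, $w_i$ or free, with at most $t$ free entries, and solve the linear system. There are at most $3^b$ choices.

**Step 2. Many blocks can be measured together.**

We define a procedure Solve$(\mathcal C,t)$ that determines all coins in a collection $\mathcal C$ of $K$ blocks. If $K<2\cdot16^b$, it weighs the coins singly, using at most $2b\sqrt m$ weighings. We call such a call *small*.

Otherwise, let $\nu=\lceil\log K\rceil+1$, so that $2K\le2^\nu<4K$. At least $K$ subsets of $[\nu]$ have size at least $\nu/2$. Label the blocks by distinct such subsets, and let $A(i)$ be the label of the block containing coin $i$. For each label $A$, the number of even-weight strings in $\{0,1\}^A$ is

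$$2^{|A|-1}\ge\sqrt{K/2}\ge4^b.$$

Thus, for each $q\le2t+1$ and each coin $i$, we can choose a set $Z_{q,i}$ of exactly $\lambda^q_i$ even-weight strings in $\{0,1\}^{A(i)}$. Here $\lambda^q$ is the form constructed for the block of $i$.

For each $q\le2t+1$ and $z\in\{0,1\}^\nu$, one weighing gives

$$R_q(z)=\sum_i y_i\,\mathbf 1\{z|_{A(i)}\in Z_{q,i}\},$$

where the sum is over the coins of $\mathcal C$. For a label $A$, consider

$$\widehat R_q(A)=\sum_z(-1)^{\sum_{j\in A}z_j}R_q(z).$$

A coin with $A\not\subseteq A(i)$ contributes zero, as we see by flipping a bit in $A\setminus A(i)$. The coins with $A(i)=A$ contribute $2^{\nu-|A|}\sum_{i:A(i)=A}\lambda_i^qy_i$. The remaining contribution is a known linear combination of coins whose labels strictly contain $A$.

Consequently, once all blocks with larger labels have been solved, we know the first $2t+1$ forms of block $A$.

**Step 3. Candidates are checked, and failed blocks are treated together.**

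Process the labels in decreasing order of size. For each block of the current size, look for the $t$-regular candidate $\hat y$ of Step 1. If it exists, use two weighings to check, within the block, that

$$\sum_{i:\hat y_i=0}y_i=0\qquad\text{and}\qquad\sum_{i:\hat y_i=w_i}(w_i-y_i)=0.$$

These sums are the weights of disjoint unions of the families $\mathcal A_i$ and $\mathcal B_i\setminus\mathcal A_i$, respectively. If both vanish, then (2) shows that all these families are empty. Thus $y$ is $t$-regular on the block, and $y=\hat y$ there by uniqueness. Conversely, if the block has at most $t$ fractional coins, the candidate exists and passes both checks.

Collect the blocks of the current size that have no candidate or fail a check. If there are any, solve them by one recursive call with parameter $2t$. Then continue to the next size. The initial call contains all blocks and has $t=1$.

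**Step 4. We count the weighings.**

Apart from its recursive calls, a call that is not small uses at most $4K(2t+1)+2K\le14Kt$ weighings. Charge $14t$ to each of its blocks.

A block belongs to at most one call for each $t=1,2,4,\dots$. For $t\ge2$, it does so only if it has more than $t/2$ fractional coins. A block with $k'$ fractional coins is therefore charged $O(1+k')$. The total charge is $O(m/b+k)$.

No block fails once $t\ge b$, so the recursion has at most $1+\lceil\log b\rceil$ levels. Each call has at most $\nu\le\log m+2$ children. There are therefore $2^{O((\log\log m)^2)}$ calls. The small calls together use $m^{1/2+o(1)}=O(m/\log m)$ weighings. Since $4^b\le m^{1/4}$, all computations take polynomial time. ∎

### C.3 Proof of Theorem 2.3

We use a sequence of partitions, both here and in Appendix C.4. Given a set $V$ with $|V|\ge d$, begin with $d$ cells whose sizes differ by at most one. At each level, divide every cell into a first and a second half, as evenly as possible. Empty halves are allowed. After $L=\lceil\log(|V|/d)\rceil$ levels, every cell has at most one variable.

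Here take $V=[n]$. Call a cell $C$ *live* if $\operatorname{hit}(C)\ne\emptyset$. There are at most $sd$ live cells at any level. We maintain the live cells and their weights $a(\operatorname{hit}(C))$. They are found initially with $O(d)$ queries, and at the last level they are the relevant variables.

**Step 1. We advance by one level.**

Put $G=\lceil ds^{3/4}\rceil$, and assign each live cell independently and uniformly to one of $G$ groups. Two cells *collide* if a term meets both. A group is *clean* if it contains no colliding pair.

Cleanness of a group of $m$ cells can be decided with $O(\log m)$ queries. Number its cells in binary. For each bit position, use (3) to test whether a term meets both the union of the cells with bit 0 and the union of the cells with bit 1.

In a group that is not clean, query both halves of every cell directly.

In a clean group, let $C'$ denote the first half of $C$, and form a weighing problem with $\mathcal B_C=\operatorname{hit}(C)$ and $\mathcal A_C=\operatorname{hit}(C')$. The families $\mathcal B_C$ are disjoint. For any collection $J$ of cells in the group,

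$$\sum_{C\in J}a(\mathcal A_C)=a\Big(\operatorname{hit}\Big(\bigcup_{C\in J}C'\Big)\Big),$$

so a weighing costs $O(1)$ queries. Apply Lemma 2.2, and then do the same for the second halves.

**Step 2. We bound the cost of a level, apart from fractional coins.**

There are at most $sd^2/2$ colliding pairs. A given pair lies in one group with probability $1/G$. Conditional on this event, that group has expected size at most $2+sd/G$. The expected number of cells in groups that are not clean is therefore at most

$$\frac{sd^2}{2G}\Big(2+\frac{sd}G\Big)=O(d\sqrt s).$$

The other work in a group of size $m$ costs $O(m/\log(2m))$, apart from fractional coins. By (4) with $\mu=s^{1/8}$, its sum over the groups is

$$O\Big(Gs^{1/8}+\frac{sd}{\log s}\Big)=O\Big(\frac{sd}{\log s}\Big).$$

**Step 3. We count the fractional coins over all levels.**

If the coin for a half $C'$ is fractional, then some term meets $C'$, and some other term meets $C$ but not $C'$. Both halves of $C$ are then live, so this cell increases the number of live cells by one. That number never decreases and never exceeds $sd$. Hence there are at most $2sd$ fractional coins in total.

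The expected cost is $O(sd+Lsd/\log s)$, which is bounded by (1). ∎

### C.4 Proof of Lemma 2.4

Use the partitions of Appendix C.3 with $V=W$. Put $\mu=(|W|/d)^{1/4}\ge2$, so that $L\le5\log\mu$. For $v\in P$ and $Y\subseteq W$, let

$$\mathcal B(v,Y)=\operatorname{hit}(\{v\})\cap\operatorname{hit}(Y).$$

Because $P$ is independent, these families are disjoint for different $v$. For every $J\subseteq P$, we can therefore compute

$$\sum_{v\in J}a(\mathcal B(v,Y))=a(\operatorname{hit}(J)\cap\operatorname{hit}(Y)) \tag{6}$$

with $O(1)$ queries.

A pair $(v,C)$ is *live* if $\mathcal B(v,C)\ne\emptyset$, that is, if the cell $C$ meets $\Gamma(v)$. We maintain the live pairs and their weights, starting with $O(d|P|)$ direct queries.

After each level, we discard from $P$ every variable that has more than $2d$ live cells. Such a variable is heavy. After the last level, the variables that remain are exactly the light ones, and their live cells give their neighborhoods. Below, we consider only variables that have not been discarded.

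**Step 1. We divide the live pairs into weighing problems.**

To advance one level, we need $a(\mathcal B(v,C'))$ for each live pair $(v,C)$ and each half $C'$ of $C$. We treat first halves and second halves separately. Each live pair is a coin, with families $\mathcal B(v,C')\subseteq\mathcal B(v,C)$.

Call a cell *crowded* if it belongs to at least $\mu$ live pairs. The pairs of one crowded cell form a weighing problem, whose weighings are given by (6) with $Y=C'$.

Among the remaining pairs, say that $(v,C)$ and $(u,D)$ *conflict* if $(v,D)$ or $(u,C)$ is live. In particular, pairs that share a variable or a cell conflict. A variable has at most $2d$ live cells, and a cell that is not crowded has fewer than $\mu$ live pairs. Hence each remaining pair conflicts with fewer than $4d\mu$ of them, counting itself. Greedy coloring divides these pairs into at most $4d\mu$ classes without conflicts.

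Each class is also a weighing problem. Its variables are distinct, so its families are disjoint. To weigh some of its pairs, use (6) with $J$ the set of their variables and $Y$ the union of their half-cells. For a selected pair $(v,C)$, no term containing $v$ meets another cell of the class. Thus $\mathcal B(v,Y)=\mathcal B(v,C')$, and (6) gives the required sum.

**Step 2. We count the queries.**

There are at most $2d|P|$ live pairs at a level. The problems from crowded cells have at least $\mu$ coins each, and there are at most $4d\mu$ other problems. By Lemma 2.2 and (4), a level costs

$$O\Big(\frac{d|P|}{\log\mu}+d\mu^2\Big)$$

queries, apart from fractional coins.

As in Appendix C.3, a fractional coin for $(v,C)$ means that both halves of $C$ are live for $v$. The number of live cells of $v$ never decreases, and it is at most $4d$ when $v$ is discarded or the process ends. There are thus $O(d|P|)$ fractional coins over all levels.

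The total cost is $O(d|P|+d\mu^2\log\mu)$. Since $d\mu^4=|W|$, this is $O(d|P|+|W|)$. ∎

### C.5 Proof of Theorem 2.5

Call a variable *cut* if it belongs both to a term that misses $H$ and to a term that meets $H$. Let $Z$ be the number of cut variables. Then

$$|V(\mathcal E_0)|+|V(\mathcal E_1\cup\mathcal E_*)|=|W|+Z.$$

Since $|V(\mathcal E_1\cup\mathcal E_*)|\le|V(\mathcal E_1)|+d|\mathcal E_*|$, we obtain

$$\Delta=2d|\mathcal E_*|+|V(\mathcal E_0)|+|V(\mathcal E_1)|-|W|\ge d|\mathcal E_*|+Z. \tag{7}$$

This proves the first claim. Each light variable in $P$ belongs to at least one term of $\mathcal E_*$, and no two of them share a term. Therefore

$$\mathbb E[\Delta]\ge\sum_{v\text{ light}}d\,\Pr[v\in P]+\sum_{v\text{ heavy}}\Pr[v\text{ is cut}].$$

It suffices to show that every summand is at least $1/6$.

**Light variables.** We have $v\in P$ exactly when $H\cap\Gamma(v)=\{v\}$. Since $|\Gamma(v)|\le2d$,

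$$d\,\Pr[v\in P]\ge d\cdot\frac1{2d}\Big(1-\frac1{2d}\Big)^{2d-1}\ge\frac1{2e}>\frac16.$$

**Heavy variables.** Fix a term $S$ containing $v$. Then $|S|\le d$ and $|\Gamma(v)\setminus S|>d$. If $H$ misses $S$ and meets $\Gamma(v)\setminus S$, then $v$ is cut. These two events concern disjoint sets of variables, so they are independent. Hence

$$\Pr[v\text{ is cut}]\ge\Big(1-\frac1{2d}\Big)^{d}\Big(1-\Big(1-\frac1{2d}\Big)^{d}\Big)\ge\frac{1-e^{-1/2}}2>\frac16.\qquad∎$$

### C.6 Proof of Theorem 2.6

Call an invocation of Recover *terminal* if it returns in Step 2. Define its drop to be $\Delta=\Phi(\mathcal E)$. For every other call, use the drop of Theorem 2.5.

All drops and potentials are nonnegative. By telescoping, the drops of any initial segment of the calls, in the order in which they start, sum to at most the initial potential. By (5), this is at most $2sd$.

Step 1 of the initial call costs $O(1+|U|)$. Charge Step 1 of every other call to its parent, and charge all other queries to the call that makes them.

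A terminal call is charged $O(d|\mathcal E|)$ queries by Lemma 2.1. This is $O(\Delta)$ by (5).

A nonterminal call is charged:

- $O(|H|)$ for Step 4;
- $O(d|H|+|W|)$ for Lemma 2.4;
- $O(d|\mathcal E_*|)$ for Lemma 2.1;
- $O(|W|)$ for Step 1 of its two children.

Condition on the history before the call. We have $\mathbb E[d|H|]=|W|/2$, so the expected charge is $O(|W|+d\,\mathbb E|\mathcal E_*|)$. By Theorem 2.5, this is $O(\mathbb E[\Delta])$.

Sum these inequalities over the first $T$ calls, assigning zero to calls that do not occur, and let $T\to\infty$. By monotone convergence, the expected total charge is $O(sd)$.

Moreover, every nonterminal call has conditional expected drop at least $|W|/6>2d$. The same summation shows that the expected number of nonterminal calls is at most $s$. Thus the procedure terminates with probability one and runs in expected polynomial time.

All subroutines are exact, and $\mathcal E_0,\mathcal E_*,\mathcal E_1$ partition $\mathcal E$. Induction on the finite recursion tree shows that every term inside $U$ is found with its correct coefficient. ∎

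### C.7 Proof of Theorem 3.1

Consider a family of $F\ge4$ functions whose values lie in a common set of size $A$. If a randomized algorithm with $q$ queries succeeds on each function with probability at least $2/3$, then some fixing of its randomness succeeds on at least $2F/3$ functions. It has at most $A^q$ transcripts. Hence

$$q\log A\ge\log F-\log(3/2)\ge\tfrac23\log F.$$

Let $N=\binom nd\ge(n/d)^d$. First take all functions with exactly $s$ terms of order $d$ and coefficients in $\{1,\dots,s\}$. Here

$$F=\binom Ns s^s\ge N^s,\qquad A=s^2+1\le s^3.$$

Thus $q\ge\frac29\,sd\log(n/d)/\log s$.

If $s\le(n/d)^{d/2}$, take only unit coefficients. Then $F=\binom Ns\ge(N/s)^s\ge(n/d)^{sd/2}\ge4$ and $A=s+1\le s^{5/3}$. Thus $q\ge\frac15\,sd\log(n/d)/\log s$. ∎

### C.8 Proof of Theorem 3.2

**Step 1. We construct hypergraphs that a query rarely distinguishes.**

For $R\subseteq[d]$, let $t_R(X)=\mathbf 1\{[d]\setminus R\subseteq X\}$. This is the function with the single term $[d]\setminus R$ and coefficient one. Define

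$$f_0=\sum_{\substack{R\subseteq[d]:\ |R|\le k\\ |R|\equiv k\ (\mathrm{mod}\ 2)}}t_R.$$

Since $d\ge3k$, we have $\binom d{j-1}\le\frac12\binom dj$ for $1\le j\le k$. Thus $f_0$ has at most $2\binom dk=s$ terms.

For $I\subseteq[d]$, let $D_I=\sum_{R\subseteq I}(-1)^{|I|-|R|}t_R$. Inclusion–exclusion gives

$$D_I(X)=\sum_{R:\ [d]\setminus X\subseteq R\subseteq I}(-1)^{|I|-|R|}=\mathbf 1\{[d]\setminus X=I\}. \tag{8}$$

For $|I|=k+1$, put $f_I=f_0+D_I$. The $2^k$ negative terms of $D_I$ all occur in $f_0$, and its $2^k$ positive terms do not. Hence $f_I$ has unit coefficients and the same number of terms as $f_0$. All these terms are nonempty because $d>k+1$. So $f_0$ and all the $f_I$ lie in $\mathcal F(n,s,d)$.

**Step 2. An algorithm must search among these hypergraphs.**

Run an algorithm with at most $q$ queries on $f_0$. By (8), each query distinguishes $f_0$ from at most one $f_I$. For some $I$, the probability that the algorithm makes a distinguishing query is therefore at most $q/\binom d{k+1}$.

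Use the same randomness on $f_0$ and on this $f_I$. The two runs agree unless such a query is made. On $f_I$, the algorithm thus outputs $f_0$ with probability at least $2/3-q/\binom d{k+1}$. This probability must be at most $1/3$. Consequently,

$$q\ge\frac13\binom d{k+1}=\frac s6\cdot\frac{d-k}{k+1}\ge\frac{sd}{9(k+1)}.\qquad∎$$
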